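\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ER}{Erd\H{o}s-R\'enyi }

\title{\bf Local law and Poisson statistics for resistance distances in large sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the giant component of an \ER graph with $N$ vertices and any fixed mean degree $c>1$, and ask how finely the histogram of its resistance distances can be resolved. We prove that, with probability tending to one, the histogram of a single graph follows a deterministic smooth density simultaneously in all bins of width at least $N^{-2+\eps}$ that contain no integer. The exponent $-2$ is optimal, and the integers have to be excluded. At the scale $N^{-2}$, the resistance distances near any fixed positive irrational number converge to an explicit compound Poisson process, which becomes an ordinary Poisson process if only the 2-core is retained. After averaging over the graph, every polynomial resolution can be reached: for fixed $k$ and $K$, the resistance distances of $k$ random pairs, rounded to multiples of $N^{-K}$, are close in total variation to independent rounded samples from the limiting density. The proofs rest on a stretched exponential bound for characteristic functions at polynomially large frequencies, obtained by resampling the lengths of a sparse family of short paths.
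\end{abstract}

\section{Introduction}

A distance on a graph with $N$ vertices supplies about $N^2/2$ numbers, and the simplest way to inspect them is to draw their histogram. For the shortest path distance these numbers are integers, and there is no bin width to choose. The situation is different for the {\it resistance distance} $\Omega_{ij}$, the electric resistance between vertices $i$ and $j$ when every edge is a unit resistor \cite{KR,LP}. Its values are rational numbers with very large denominators, and narrowing the bins may keep revealing new structure.

In well-connected graphs of growing degree, $\Omega_{ij}$ is close to the sum of the inverse degrees of $i$ and $j$ \cite{LRH,Syl}. For \ER graphs of fixed mean degree $c$, Grimmett and Kesten \cite{GK} proved that it converges in distribution to the sum of two independent resistances from root to infinity in a Poisson branching tree. Akara-pipattana, Chotibut and Evnin \cite{ACE} approximated this distribution by a saddle point method. They tested the approximation against histograms built from all pairs of vertices of a graph, expecting different pairs to be only weakly correlated. The histograms showed narrow, reproducible peaks, which led them to suggest that the limiting curve is not smooth.

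The regularity of the limit is an instance of a question of Lyons, Pemantle and Peres \cite{LPP} about conductances of branching trees; related random continued fractions are studied in \cite{Lyons,SSU,LPS}. Even complete knowledge of the limit, however, does not describe the histogram of a finite graph in narrow bins. Neighboring values in that histogram are about $N^{-2}$ apart, which is far less than the expected error of the tree approximation. Heuristically, a typical edge carries a current of order $1/N$, so changing one edge anywhere in the graph moves a typical resistance distance by about one spacing.

Our goal is to describe the histogram all the way down to this spacing, for every fixed $c>1$. We show that a single graph follows the limiting density in all bins of width at least $N^{-2+\eps}$ that avoid the integers, and we identify the point process seen at the scale $N^{-2}$ near any fixed positive irrational number. These are the counterparts of an optimal local law and of Poisson level statistics for random operators \cite{Minami}. Both come from a Fourier estimate that also gives a local limit theorem, averaged over the graph, at every polynomial scale. Along the way, the limiting density turns out to be infinitely differentiable, contrary to the suggestion in \cite{ACE}.

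The mechanism is as follows. A small modification of the graph in the tree-like neighborhood of $i$ changes $\Omega_{ij}$ by a small negative power of $N$, which is much too coarse for our purposes. The {\it mixed difference} with respect to several modifications in separate branches is a product of such powers. It has a definite sign, and its size can be tuned through the number of branches. Repeated use of the Cauchy-Schwarz inequality isolates this mixed difference. This last device is Weyl differencing, in the form of the box norm inequality \cite{Gowers}, and it has been used for anticoncentration in \cite{CTV} and for local limit theorems for subgraph counts in \cite{Berk,SS}.

The paper is organized as follows. In section~\ref{setup}, we state the results and set up the resampling. Section~\ref{high} proves the Fourier estimate under a noncancellation condition, which is verified in section~\ref{cancel}. Section~\ref{stat} deduces the theorems, and we close with a discussion. The appendices contain the preparatory estimates. They use the description of the giant component in \cite{DLP} and the mixing time bound of \cite{FR,BKW}, both recalled in Appendix~\ref{appgeom}.

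\section{The histogram and its kernel representation}\label{setup}

\subsection{Statement of the results}

Fix $c>1$, and let $G$ be the graph on $N$ vertices in which each edge is present independently with probability $c/N$. Let $V_1$ be the vertex set of its largest component. Let $V_2$ be that of the {\it core} (2-core) of this component, obtained by repeatedly deleting leaves. We write `whp' for `with probability tending to one as $N\to\infty$.'

Define $\mu<1$ by $\mu e^{-\mu}=ce^{-c}$. In a branching tree with Poisson$(c)$ offspring, let $\mathsf R$ be the resistance from the root to infinity. For $d=1,2$, let $E_d$ be the event that at least $d$ children of the root have infinitely many descendants. These events have probabilities $\theta_1=1-\mu/c$ and $\theta_2=(1-\mu)\theta_1$, which are the limits in probability of $|V_d|/N$. We put
\begin{equation}
\varphi_d(\xi)=\E[e^{\ii\xi\mathsf R};E_d].
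\end{equation}

\begin{theorem}\label{thmLLT}
For $d=1,2$, the sum of two independent copies of $\mathsf R$ conditioned on $E_d$ has a density $p_d$ that is positive on $(0,\infty)$ and has bounded derivatives of all orders on $\mathbb R$.

Fix $k$ and $K>0$. Sample $G$, and then independent uniform vertices $i_1,j_1,\ldots,i_k,j_k$ of $V_1$. Let $X_1,\ldots,X_k$ be independent with density $p_1$. The total variation distance between the laws of $(\lfloor N^K\Omega_{i_lj_l}\rfloor)_{l\le k}$ and $(\lfloor N^KX_l\rfloor)_{l\le k}$ tends to zero.
\end{theorem}

The next result concerns one realization of the graph. Let $\mathcal N(I)$ be the number of pairs $\{i,j\}\subset V_1$ with $\Omega_{ij}\in I$.

\begin{theorem}\label{thmlaw}
For every $\eps>0$ there is $\delta>0$ such that whp
\begin{equation}\label{law}
\Big|\mathcal N(I)-\frac{\theta_1^2N^2}{2}\int_Ip_1(\rho)\,d\rho\Big|\le N^{2-\delta}|I|
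\end{equation}
simultaneously for all intervals $I$ of length $|I|\ge N^{-2+\eps}$ that contain no integer.
\end{theorem}

\begin{theorem}\label{thmPoisson}
Let $\rho>0$ be irrational. Then, in distribution for the vague topology,
\begin{equation}\label{compound}
\sum_{\{i,j\}\subset V_1}\delta_{N^2(\Omega_{ij}-\rho)}\ \longrightarrow\ \sum_{s=0}^{\lfloor\rho\rfloor}\ \sum_{t\in\Pi_s}M_{s,t}\,\delta_t .
\end{equation}
Here, the $\Pi_s$ are independent Poisson processes on $\mathbb R$ of constant intensities $\frac12\theta_2^2\,p_2(\rho-s)$. The multiplicities $M_{s,t}$ are independent and distributed as $\sum_{r=0}^sZ_rZ'_{s-r}$, where $Z$ and $Z'$ are independent Poisson$(\mu)$ branching processes with $Z_0=Z_0'=1$.

With $V_2$ in place of $V_1$, the limit is $\Pi_0$. For finitely many such $\rho$, no two of which differ by an integer, the convergence is joint and the limits are independent.
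\end{theorem}

Theorem~\ref{thmPoisson} shows that (\ref{law}) fails at $|I|=N^{-2}$. The integers must also be excluded: for each fixed integer $s\ge1$, order $N$ vertices lie at distance $s$ from the core, and each of them gives a pair with resistance exactly $s$.

\subsection{The kernel and its switches}

Each $i\in V_1$ belongs to a tree hanging from a unique core vertex $\bar i$. Suppressing the core vertices of degree 2 produces the {\it kernel}, a multigraph of minimum degree at least 3 whose edges $e$ stand for paths of lengths $\ell_e$. The {\it carrier} of $i$ is $\bar i$ if this is a kernel vertex, and otherwise the kernel edge containing $\bar i$. A carrier that is a vertex is regarded as its own end. From now on, distances, degrees, cycles and balls $B(x,r)$ refer to the kernel, with each edge counted as one step. Balls are induced subgraphs.

Let $L$ be the Laplacian of the kernel with conductances $1/\ell_e$, and $\Gamma$ its pseudoinverse. If $\bar i$ lies $t$ unit edges from $x$ along $e=xy$, put
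\[
\pi_i=(1-t/\ell_e)\,\delta_x+(t/\ell_e)\,\delta_y,\qquad \kappa_i=\Omega_{i\bar i}+t(\ell_e-t)/\ell_e,
\]
with $t=0$ for a kernel vertex. Eliminating the vertices outside the kernel shows that a unit current from $i$ to $j$ produces the potential $v=\Gamma(\pi_i-\pi_j)$ on the kernel. For distinct carriers, it also gives
\begin{equation}\label{Om}
\Omega_{ij}=\kappa_i+\kappa_j+(\pi_i-\pi_j)^T\,\Gamma\,(\pi_i-\pi_j).
\end{equation}

Call a kernel edge {\it frozen} if it lies within distance 50 of a cycle of length at most 50. A {\it switch} is a kernel edge $xy$ that is not frozen and carries exactly two vertices. These two vertices are adjacent, and each of $x,y$ is joined to exactly one of them. There are thus four states, two with $\ell_e=2$ and two with $\ell_e=3$.

Changing these states preserves the kernel and the number of edges of $G$. Hence, given the class of $G$ under such changes, the states are exactly independent and uniform. We write $\PP_*$ and $\E_*$ for this conditional law and its expectation.

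A pair with $\bar i\ne\bar j$ is {\it trapped} if the current from $\bar i$ to $\bar j$ flows only along frozen edges, and {\it generic} otherwise. Changing a switch that carries no current has no effect on the currents. Whether a pair is generic therefore depends only on the class and on the switches, if any, that carry $i$ and $j$. Pairs with $\bar i=\bar j$ have integer resistance.

\subsection{Typical graphs}\label{typical}

The {\it weight} $\omega(x)$ of a kernel vertex is its degree plus the number of vertices carried by $x$ and by the edges at $x$. It bounds the lengths of those edges and does not depend on the switches. The following three lemmas are proved in the appendices. Throughout, $N$ is large, integer parts are omitted, and constants may depend on $c$ and on all fixed parameters.

\begin{lemma}\label{lemgeom}
There is $C_0$ such that, for every sufficiently small $r_0>0$ and $R_0=r_0\log N$, the following hold whp.
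\begin{itemize}
\item[\rm(T1)] The kernel is connected, it has at least $N/C_0$ vertices, and $\|\Gamma\|\le\log^3N$ in every state of the switches.
\item[\rm(T2)] Every connected set $S$ of at most $\sqrt N$ kernel vertices has total weight at most $C_0(|S|+\log N)$.
\item[\rm(T3)] Every ball of radius $R_0$ has at most one cycle, and all but $N^{1/4}$ of them are trees.
\item[\rm(T4)] If the nonbacktracking continuations of a directed edge for $3\log\log N$ steps form a tree, one of its edges carries exactly two vertices.
\end{itemize}
Moreover, the number $\mathsf F$ of vertices carried by frozen edges and their ends is bounded in probability.
\end{lemma}

For a ball $D$, let $g_D$ be the inverse of the restriction of $L$ to $D$, extended by zero. The ratio $g_D(y,x)/g_D(x,x)$ is the probability that the network random walk started at $y$ visits $x$ before leaving $D$.

\begin{lemma}\label{lemgreen}
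Assume {\rm(T1)--(T3)}. For $0<\eps\le r_0$ there are $\alpha_\eps,\beta_\eps>0$, with $\alpha_\eps\to0$ as $\eps\to0$, such that the following hold for all balls $D$ of radius at most $R_0$ and all $x\in D$.
\begin{itemize}
\item[\rm(i)] We have $(C\log N)^{-1}\le g_D(x,x)\le C\log N$. The total weight of $B(x,\eps\log N)$ is at most $N^{\alpha_\eps}$.
\item[\rm(ii)] If $y$ is joined to $x$ by a path in $D$ with $s\le\eps\log N$ steps, the ratio $g_D(y,x)/g_D(x,x)$ is at least $\max\{N^{-\alpha_\eps},(C\log N)^{-2s}\}$. If $y$ is at distance at least $\eps\log N$ from $x$, this ratio is at most $N^{-\beta_\eps}$.
\item[\rm(iii)] If $B(x,\eps\log N)\subset D$, then $|\Gamma_{xy}-g_D(x,y)|\le N^{-\beta_\eps}$ for every kernel vertex $y$. In particular, $|\Gamma_{xy}|\le N^{-\beta_\eps}$ whenever $y\notin B(x,\eps\log N)$.
\end{itemize}
\end{lemma}

We fix $r_0$ so small that $\alpha_{r_0}\le1/2$. The tree approximation will be used only at low frequencies, through the quantities
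\begin{equation}
\hat\nu_d(\xi)=\frac2{N^2}\sum_{\{i,j\}\subset V_d}e^{\ii\xi\Omega_{ij}},\qquad
\mathcal D=\sum_{d=1}^2\int\frac{|\hat\nu_d(\xi)-\varphi_d(\xi)^2|}{(1+|\xi|)^3}\,d\xi .
\end{equation}

\begin{lemma}\label{lemcoarse}
There is $\delta_0\in(0,1/2)$ such that whp $\E_*\mathcal D\le N^{-\delta_0}$.
\end{lemma}

We call a class {\it typical} if it satisfies this bound and (T1)--(T4). All estimates below are uniform over typical classes and over the vertices involved.

One elementary observation will recur. Given some vertices and edges in a ball of radius at most $R_0$, their {\it skeleton} is the smallest connected subgraph $\Sigma$ of the ball that contains them and also the cycle, if there is one. The rest of the ball consists of trees attached to $\Sigma$ by bridges. Since $\Sigma$ has no more edges than vertices, some vertex has degree at most 2 in $\Sigma$. For the same reason, the number of vertices of degree at least 3 in $\Sigma$ is at most the number of its leaves.

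\section{High frequency analysis}\label{high}

\subsection{Summation over the switches}

We begin with the algebraic estimate that drives the argument. Its indices $e=(a,r)$, with $1\le a\le m$ and $1\le r\le J$, will label switches. The $J$ indices with a given $a$ form a {\it site}.

\begin{lemma}\label{lemsum}
Fix $K,\alpha,\beta>0$ and an integer $J$ with $\beta(J-1)>2K+2\alpha$, and let $m=N^{6\alpha}$. Let $B$ and $W$ be symmetric matrices with nonnegative entries, $W$ having zero diagonal. Suppose that, for some numbers $1\le u_e\le N^K$,
\begin{align}
&\tfrac12u_eu_f\le B_{ef}\le2u_eu_f&&\text{for all $e,f$},\label{hypB}\\
&N^{-\alpha}\le W_{ef}\le N^{-\beta},\quad u_e\le N^\alpha u_f&&\text{for $e\ne f$ in the same site},\label{hypin}\\
&u_eW_{ef}\le N^{-20\alpha}u_f&&\text{for $e,f$ in different sites}.\label{hypout}
\end{align}
Let $\sigma_e\in\{0,1\}$ be independent fair bits, $S=\{e:\sigma_e=1\}$, and
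\begin{equation}\label{Fdef}
F=\sum_{e,f\in S}B_{ef}\,[(1-W_S)^{-1}]_{ef},
\end{equation}
where $W_S$ is the principal submatrix on $S$. Then $|\E e^{\ii F}|\le\exp(-N^\alpha)$.
\end{lemma}

\begin{proof}
By symmetry, (\ref{hypout}) implies $W_{ef}\le N^{-20\alpha}$ between sites. The row sums of $W$ are thus bounded by a negative power of $N$, and we may expand the inverse. Give a walk $\gamma=(e_0,\ldots,e_n)$ the weight $w(\gamma)=B_{e_0e_n}W_{e_0e_1}\cdots W_{e_{n-1}e_n}$. Then
\[
F=\sum_\gamma w(\gamma)\prod_{e\in\gamma}\sigma_e .
\]

{\it Tuning each site.} Let $A_{a,j}$ be the total weight of the walks inside site $a$ that visit all of $(a,1),\ldots,(a,j)$, and visit $(a,r)$ with $r>j$ only if its bit is 1. This number depends only on the bits $(a,r)$ with $r>j$. We have
\[
A_{a,1}\ge\tfrac12,\qquad A_{a,J}\le CN^{2K-\beta(J-1)}<N^{-2\alpha},\qquad A_{a,j}\le(1+N^{2\alpha})A_{a,j+1}.
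\]
For the last inequality, a walk counted in $A_{a,j}$ either already visits $(a,j+1)$, or can be extended by a step to that index and a step back.

Let $j_a$ be the largest $j$ with $A_{a,j}\ge N^{-2\alpha}$. Then $A_a:=A_{a,j_a}$ lies in $[N^{-2\alpha},2]$. We find $j_a$ by revealing the bits in decreasing order of $r$, so the bits with $r\le j_a$ remain independent and fair.

The {\it type} of a site consists of $j_a$, its revealed bits, and the integer parts of $\log u_e$ and $\log W_{ef}$ for its indices $e\ne f$. There are $(\log N)^{O(1)}$ types. Keep the $m'=N^{6\alpha-o(1)}$ sites of the most common type, and call their common threshold $j$. Reveal all bits at the other, discarded, sites. We condition on everything revealed so far.

{\it Differencing.} For $r\le j$, let $\Delta_r$ be the difference under replacing the bits $(a,r)$ at all kept sites by independent copies $\sigma'_{a,r}$. Applying the Cauchy-Schwarz inequality once for each $r$ gives
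\begin{equation}\label{box}
|\E e^{\ii F}|^{2^j}\le\E\exp(\ii\Delta_1\cdots\Delta_jF).
\end{equation}
A walk contributes on the right only if all its revealed bits equal 1 and, for each $r\le j$, it visits $(a,r)$ for some kept $a$. Separating the walks that stay in one site, we obtain
\begin{equation}\label{diff}
\Delta_1\cdots\Delta_jF=\sum_{a\ \rm kept}A_a\prod_{r\le j}(\sigma_{a,r}-\sigma'_{a,r})+\sum_\gamma{}'\,w(\gamma)\chi_\gamma .
\end{equation}
The primed sum is over contributing walks that visit $s(\gamma)\ge2$ sites. The function $\chi_\gamma$ takes values in $[-1,1]$ and depends only on the bits at these sites.

{\it Interactions between sites.} We claim that
\begin{equation}\label{cross}
\sum_\gamma{}'\,2^{s(\gamma)}w(\gamma)=o(1).
\end{equation}
By the bound on the row sums, walks longer than a sufficiently large constant contribute $o(1)$. Consider a shorter walk with $t\ge1$ jumps between sites, and fix a kept site $a_0$. Delete the visits to discarded sites, replace each remaining $(a,r)$ by $(a_0,r)$, and merge immediate repetitions. The new walk is counted in $A_{a_0}$, so its weight is at most 2.

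Now compare the two weights. A step within a kept site changes by a bounded factor, and so does a value of $u$ at a kept site, because the types agree. A passage from a kept site to a kept site using $t'\ge1$ jumps has weight at most $N^{-20\alpha t'}$, and it is replaced by a factor of at least $N^{-\alpha}$. An initial segment that starts at a discarded index $e_0$ and first reaches a kept index $f$ after $t'$ jumps satisfies $u_{e_0}\prod W\le N^{-19\alpha t'}u_f$, by (\ref{hypin}) and (\ref{hypout}). The same holds for a final segment.

Hence $w(\gamma)\le CN^{-19\alpha t}$. There are $O(m^{t+1})$ such walks, and $6(t+1)<19t$, which proves (\ref{cross}).

{\it Conclusion.} The terms of the first sum in (\ref{diff}) are independent. The characteristic function of each at 1 is $1-2^{-j}(1-\cos A_a)$, which lies between 0 and $q:=1-2^{-J}N^{-4\alpha}/3$. Expand the exponential of the primed sum in a power series. A product of functions $\chi_\gamma$ involving $s$ sites leaves at least $m'-s$ of the independent factors untouched. Its expectation against the exponential of the first sum is therefore at most $q^{m'-s}\le2^sq^{m'}$ in modulus. Thus the right side of (\ref{box}) is at most
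\[
q^{m'}\exp\Big(\sum_\gamma{}'\,2^{s(\gamma)}w(\gamma)\Big)\le\exp(-N^{2\alpha-o(1)}).
\]
Since $j\le J$ is bounded, the lemma follows.
\end{proof}

\subsection{Locating the switches}

Fix $0<\eta\le r_0/2$, and put $R=\frac14\eta\log N$ and $\beta_0=\beta_{\eta/8}$. Consider a list of pairs $(i_l,j_l)$, $l\le k$, with resistances $\Omega_l$ and potentials $v_l=\Gamma(\pi_{i_l}-\pi_{j_l})$. Let $X$ be the set of ends of the carriers of its $2k$ endpoints. We write $\PP_\circ$ and $\E_\circ$ for $\PP_*$ and $\E_*$ conditioned further on the switches that carry endpoints.

A kernel vertex $z$ is a {\it port} if some edge at $z$ is a bridge of $D=B(z,R)$ and cuts off from $z$ a tree with no vertex in $X$. This notion does not depend on the switches. We call the tree a {\it branch}. Each of its vertices at depth less than $R$ has at least two children.

Put $t(y)=g_D(y,z)/g_D(z,z)$. Every path in $D$ from the branch to $X$ passes through $z$. By Lemma~\ref{lemgreen}(iii), all the potentials therefore have the same profile:
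\begin{equation}\label{profile}
v_l(y)=t(y)\,v_l(z)+O(N^{-\beta_0})
\end{equation}
for $y$ in the branch at depth at most $R/2$. For $\xi\in\mathbb R^k$, write $|\xi|=\max_l|\xi_l|$ and
\[
Q(z)=\sum_l\xi_l\,v_l(z)^2 .
\]

\begin{proposition}\label{prophigh}
Fix $k,\eta,\delta,K,C_1$. There is $\alpha>0$ with the following property. Suppose that $N^\delta\le|\xi|\le N^K$ and that, in every state of the remaining switches,
\begin{equation}\label{Q}
|Q(z)|\ge|\xi|(\log N)^{-C_1}\quad\text{for some port $z$ within distance $C_1$ of $X$}.
\end{equation}
Then
\begin{equation}\label{decay}
\Big|\E_\circ\exp\Big(\ii\sum_l\xi_l\Omega_l\Big)\Big|\le\exp(-N^\alpha).
\end{equation}
\end{proposition}

\begin{proof}
Choose $\eps_1\le\eta/32$ with $10\alpha_{3\eps_1}\le\min(\beta_0,\delta)$. Then choose $\eps_2<\eps_1/2$ so that $\alpha:=3\alpha_{2\eps_2}$ satisfies $30\alpha\le\min(\beta_{\eps_1},\eps_1)$. Put $\beta=\beta_{\eps_2}$, $s_1=\eps_1\log N$ and $s_2=\eps_2\log N$, and take $J$ and $m$ as in Lemma~\ref{lemsum}.

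For each port within distance $C_1$ of $X$, select $mJ$ switches in one of its branches as follows. Choose $m$ vertices at depth $s_1$, which is possible since $m\le2^{s_1-1}$. From each, descend another $s_1$ steps, and choose $J$ distinct descendants $J$ generations further down. From each of these, descend $s_2$ steps and take an edge supplied by (T4). It is a switch, since there is no cycle nearby. The $J$ switches below one of the $m$ initial vertices form a site.

All selected switches are at depths between $2s_1$ and $3s_1$, and at distance more than $s_1$ from $X$. The selection does not depend on the states.

{\it Choosing the port.} For an edge $e=xy$ directed down a branch, let $b_e=\delta_x-\delta_y$ and $Y_{ef}=b_e^T\Gamma b_f$. Lengthening a switch from 2 to 3 subtracts $\frac16b_eb_e^T$ from $L$. By the Woodbury identity, lengthening a set $S$ of switches changes $\Gamma$ by
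\begin{equation}\label{woodbury}
\sum_{e,f\in S}\Gamma b_e\,[(6-Y_S)^{-1}]_{ef}\,b_f^T\Gamma,
\end{equation}
and $0\le Y_{ee}\le2$ for a switch of length 2. In particular, changing one selected switch changes each $v_l(z)$ by at most $N^{-\beta_{\eps_1}+o(1)}$, by (T1) and Lemma~\ref{lemgreen}(iii). There are $(\log N)^{O(1)}$ ports, so all the selected switches together can change $Q(z)$ by at most $|\xi|N^{-\alpha}$.

Reveal the switches that were not selected. By (\ref{Q}), we can now name one port $z$ with $|Q(z)|\ge\frac12|\xi|(\log N)^{-C_1}$ in all states of the selected switches. Reveal these too, except for the $mJ$ belonging to $z$.

{\it Checking the hypotheses of Lemma~\ref{lemsum}.} Evaluate all quantities in the state where these $mJ$ switches have length 2, and let $S$ be the set of those whose actual length is 3. Replacing $\xi$ by $-\xi$ if necessary, assume $Q(z)>0$. By (\ref{woodbury}), $\sum_l\xi_l\Omega_l$ is a constant plus (\ref{Fdef}), where
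\[
B_{ef}=\frac{\sum_l\xi_l(b_e\cdot v_l)(b_f\cdot v_l)}{d_ed_f},\qquad W_{ef}=\frac{Y_{ef}}{d_ed_f}\quad(e\ne f),\qquad d_e=\sqrt{6-Y_{ee}} .
\]

Put $\tau_e=t(x)-t(y)$ for $e=xy$. By (T2), the subtree below $y$ has resistance $O(\log N)$ to the complement of $D$. Hence $t(x)/(C\log N)\le\tau_e\le t(x)$, and $\tau_e\ge N^{-\alpha_{3\eps_1}-o(1)}$ by Lemma~\ref{lemgreen}(ii). If $w$ is the last common ancestor of $e\ne f$, factoring $g_D$ at the cut vertex $w$ gives
\[
Y_{ef}=g_D(w,w)\,\frac{\tau_e\tau_f}{t(w)^2}+O(N^{-\beta_0}).
\]
Likewise, (\ref{profile}) gives
\[
d_ed_fB_{ef}=Q(z)\tau_e\tau_f+O(|\xi|N^{-\beta_0+o(1)}).
\]
In both formulas, the positive main term dominates the error by the choice of $\eps_1$. Thus (\ref{hypB}) holds with $u_e=\sqrt{Q(z)}\,\tau_e/d_e$, and $1\le u_e\le N^K$.

If $e$ and $f$ share a site, both are between $s_2$ and $2s_2$ steps below $w$. Then $\tau_e/t(w)$ and $\tau_f/t(w)$ lie between $N^{-\alpha/3-o(1)}$ and $N^{-\beta}$, which gives (\ref{hypin}). Otherwise both are at least $s_1$ steps below $w$, and
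\[
u_eW_{ef}/u_f\le N^{o(1)}\big(\tau_e/t(w)\big)^2\le N^{-2\beta_{\eps_1}+o(1)}\le N^{-20\alpha}.
\]
This is (\ref{hypout}), and Lemma~\ref{lemsum} applies.
\end{proof}

\section{Cancellations between different pairs}\label{cancel}

Condition (\ref{Q}) can fail, for instance when a pair is repeated in the list. To control a histogram whose bins contain only a few values, we need to verify it even for some pairs that are very close together. Call two vertices {\it far} if their carriers are at distance more than $\eta\log N$, and {\it near} otherwise.

\begin{lemma}\label{lemlists}
Suppose that a list of $k$ pairs is divided into consecutive blocks, each of one of the following kinds:
\begin{itemize}
\item[\rm(a)] one pair $(i,j)$, with $i$ far from $j$ and from all endpoints in earlier blocks;
\item[\rm(b)] one generic pair $(i,j)$, with $i$ far from all endpoints in other blocks;
\item[\rm(c)] two pairs $(i,j),(i',j')$, where $i\ne i'$ are core vertices far from all the other endpoints in the list, and their carriers lie in $B(x,R_0/2)$ for some $x$ such that $B(x,R_0)$ is a tree.
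\end{itemize}
Then {\rm(\ref{Q})} holds for every $\xi$, with a fixed $C_1$. Consequently, for fixed $\delta,K>0$, every cube $\mathcal C$ of side $h\in[N^{-K},1]$ satisfies
\begin{equation}\label{cube}
\PP_\circ\big((\Omega_1,\ldots,\Omega_k)\in\mathcal C\big)\le C(N^\delta h)^k .
\end{equation}
Condition {\rm(\ref{Q})} also holds for any list in which one endpoint is far from the other $2k-1$, provided that all $|\xi_l|\ge|\xi|/4$.
\end{lemma}

\begin{proof}
Fix the states of the switches. Call a number {\it substantial} if its modulus is at least $(\log N)^{-O(1)}$. For each block we find one or two ports, at bounded distance from the carriers of $i$ or $i'$, such that the square matrix $(v_l(z)^2)$ of the block has substantial determinant.

Let $x_0$ be an end of the carrier of $i$. Let $\Sigma$ be the skeleton, in $B(x_0,2R)$, of the vertices of $X$ and the carriers lying in that ball. Its leaves belong to $X$. An edge outside $\Sigma$ makes its end in $\Sigma$ a port, provided that this end is within distance $R$ of $x_0$. In particular, within that distance, every vertex of degree at most 2 in $\Sigma$ is a port.

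{\it Case (a).} By the observation at the end of section~\ref{typical}, there is a port $z$ within distance $|X|\le4k$ of $x_0$. By Lemma~\ref{lemgreen}, $(\Gamma\pi_i)(z)$ is substantial, while $(\Gamma\pi_j)(z)=O(N^{-\beta_0})$. So $v(z)$ is substantial.

{\it Case (b).} Now the ball contains at most four vertices of $X$, and $\Sigma$ has at most four vertices of degree at least 3. Choose $1\le s\le20$ so that the spheres of radii $s$ and $s+1$ about $x_0$ contain none of these eight vertices. Let $\Sigma'$ be the part of $\Sigma$ in $B(x_0,s)$. It is connected and contains the carrier of $i$. It either contains the carrier of $j$ or is disjoint from it. As a subgraph of the core, it has $O(\log N)$ unit edges.

Let $v_*$ be the maximum of $|v|$ over ports within distance 21 of $x_0$. Every edge leaving $\Sigma'$ either joins two ports or enters a branch. By (\ref{profile}), the absolute currents in these edges sum to
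\begin{equation}\label{leak}
O\big((v_*+N^{-\beta_0})\log N\big).
\end{equation}
If $\bar j\notin\Sigma'$, this sum is at least 1, so $v_*$ is substantial.

Otherwise, let $u$ be the potential of a unit current from $\bar i$ to $\bar j$ in the network $\Sigma'$ alone. The oscillation of $v-u$ on $\Sigma'$ is at most $O(\log N)$ times (\ref{leak}). By Cramer's rule, differences of values of $u$ are multiples of $1/n$, where $n$ is the number of spanning trees of $\Sigma'$ as a subgraph of the core. There is at most one cycle, so $n=O(\log N)$. Thus $v_*$ is substantial unless $u$ is constant on the ports of $\Sigma'$.

In that remaining case, extending $u$ by a constant gives the true potential, so the current is confined to $\Sigma'$. Moreover, $\Sigma'$ is not a tree. If it were, continuing the path from $\bar i$ to $\bar j$ in both directions would lead to leaves, which are ports, with the different potentials $u(\bar i)$ and $u(\bar j)$. Hence $\Sigma'$ contains a cycle of length at most 41, and all its edges are frozen. The pair is then trapped, contrary to the assumption.

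{\it Case (c).} Let $\tilde g$ be the Green function on the core with the kernel vertices outside $B(x,R_0)$ grounded. Starting from $i$ and moving away from $i'$, let $z$ be the first kernel vertex reached, with $z=i$ allowed. Define $z'$ symmetrically. Both are ports.

Let $\lambda$ be the probability of hitting $i$ from $z$ before the grounded set, and $\lambda'$ that of hitting $i'$ from $z'$. Both are substantial by (T2). By Lemma~\ref{lemgreen}(iii), up to a negative power of $N$, the determinant of the block is
\[
(\lambda\lambda')^2\big(\tilde g_{ii}^2\,\tilde g_{i'i'}^2-\tilde g_{ii'}^4\big).
\]
This is substantial, because all eigenvalues of $\tilde g$ are at least the inverse of twice the maximum degree.

{\it Assembling the blocks.} At the ports of any block, the potentials of earlier blocks are $O(N^{-\beta_0})$. The full $k\times k$ matrix $(v_l(z)^2)$ is thus block triangular up to polynomially small errors, and its entries are $O(\log^6N)$ by (T1). Its inverse has norm $(\log N)^{O(1)}$, which proves (\ref{Q}).

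For (\ref{cube}), majorize the indicator of $\mathcal C$ by a smooth bump function of width $O(h)$ and apply Fourier inversion. Its transform is $O(h^k)$, so frequencies below $N^\delta$ give the stated bound. Those between $N^\delta$ and $N^{K+1}$ are negligible by (\ref{decay}), and the rest are negligible by the smoothness of the bump.

For the last assertion, take the port from case (a) next to the isolated endpoint. One potential is substantial there, and all the others are $O(N^{-\beta_0})$.
\end{proof}

\section{The local law and the individual values}\label{stat}

Each vertex is near at most $N^\zeta$ vertices, where $\zeta=\alpha_{2\eta}$ can be made arbitrarily small by decreasing $\eta$. We always take $\zeta\le1/2$.

The connected components of the nearness relation divide the $2k$ endpoints of a list into {\it clusters}. The pairs form the edges of a multigraph on these clusters. There are $O(N^{n+2k\zeta})$ lists with $n$ clusters. A list is {\it separated} if it has $2k$ clusters.

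\subsection{The density and its local limit theorem}

\begin{proof}[Proof of Theorem~\ref{thmLLT}]
Apply (\ref{decay}) to every pair of far vertices. Membership in $V_d$ is fixed under $\PP_\circ$, so for each fixed $\delta>0$ we obtain $\E_*\hat\nu_d(\xi)=O(N^{-1/2})$ on $N^\delta\le|\xi|\le2N^\delta$. Typical classes exist for all large $N$, and hence
\[
\int_{N^\delta\le|\xi|\le2N^\delta}|\varphi_d(\xi)|^2\,d\xi\le CN^{3\delta-\delta_0}.
\]
Since $\delta$ is arbitrary, $|\varphi_d|^2$ has finite moments of all orders. Thus $\mathsf R$ conditioned on $E_d$ has a density $f_d$ with bounded derivatives of all orders, and the same holds for $p_d=f_d*f_d$.

On $E_d$, we have $1/\mathsf R=\sum_{r\le n}1/(1+\mathsf R_r)$, where every $n\ge d$ occurs with positive probability and the $\mathsf R_r$ are independent with density $f_1$. The $\mathsf R_r$ are unbounded, as the tree may start with a long path. The support of $1/\mathsf R$ therefore contains all multiples $nx$, $n\ge2$, of arbitrarily small $x>0$. It follows that the open set $\{f_d>0\}$ is dense in $(0,\infty)$, and so $p_d>0$ there.

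Next, take any family of separated lists, determined by the class, that omits $O(N^{2k-1/2})$ of all lists of $k$ pairs. For $d=1$ or $2$, define the measure
\[
\Lambda(\,\cdot\,)=\Big(\frac2{N^2}\Big)^k\sum_{\rm lists}\PP_*\big(\text{all endpoints are in }V_d,\ (\Omega_1,\ldots,\Omega_k)\in\,\cdot\,\big).
\]
Its Fourier transform is $\E_*\prod_l\hat\nu_d(\xi_l)+O(N^{-1/2})$. We use this formula for $|\xi|\le N^\delta$. Beyond that, we use (\ref{decay}) and the decay of $\varphi_d$. For small enough $\delta$, this gives
\[
\int_{|\xi|\le N^{K+1}}\Big|\hat\Lambda(\xi)-\prod_l\varphi_d(\xi_l)^2\Big|\,d\xi\le CN^{(k+2)\delta-\delta_0}+o(1)=o(1).
\]
Approximate the indicator of a box from above and below by rescaled smooth functions, and apply Fourier inversion. Uniformly over boxes $\mathcal C$ with sides in $[N^{-K},1]$, we get
\begin{equation}\label{LLT}
\Lambda(\mathcal C)=\int_{\mathcal C}\prod_l\theta_d^2\,p_d(\rho_l)\,d\rho_l+o(|\mathcal C|).
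\end{equation}
Take $d=1$ and sum the errors over the grid cubes of side $N^{-K}$ in a fixed large cube. Since $|V_1|/N\to\theta_1$ in probability, letting the large cube grow proves the assertion about total variation.
\end{proof}

\subsection{The histogram of a single graph}

\begin{proof}[Proof of Theorem~\ref{thmlaw}]
Assume $\eps\le1$. Choose $\eta$ and $\delta\le\delta_0/10$ with $2\zeta+\delta\le\eps/8$. Let $\nu$ be the measure that gives mass $2/N^2$ to the resistance of each generic pair.

Take a smooth even function $\chi$ equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Define $\psi$ by $\hat\psi(\xi)=\chi(\xi/2)-\chi(\xi)$, and put
\[
\psi_T(x)=T\psi(Tx),\qquad H_T=\nu*\psi_T .
\]
We claim that, for every fixed even $k$,
\begin{equation}\label{moment}
\E_*H_T(x)^k\le C_kN^{-k\eps/8}\qquad(N^\delta\le T\le N^{2-\eps/2},\ x\in\mathbb R).
\end{equation}

Expand the power as a sum over lists. The transform of $\psi_T$ is supported on $T\le|\xi|\le4T$. So the lists with a cluster consisting of one endpoint contribute less than any power of $N$, by the last assertion of Lemma~\ref{lemlists} and (\ref{decay}).

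For any other list, select some pairs from each component of its multigraph. If the component has $n\ge2$ clusters, select a spanning tree. Ordered outward from a root, its $n-1$ pairs are blocks of kind (a). If $n=1$, select one pair, which is a block of kind (b) whenever it contributes to $\nu$.

Bound $|\psi_T|$ by $CT$ at the unselected pairs. By (\ref{cube}) with $h=1/T$ and the rapid decay of $\psi$, the product of $|\psi_T|$ over the selected pairs has expectation $O(N^{k\delta})$. Apart from an overall factor $CN^{k(2\zeta+\delta)}$, a component with $n$ clusters and $e$ pairs thus contributes
\begin{align*}
N^{n-2e}\,T^{e-n+1}&=N^{2-n}(T/N^2)^{e-n+1}\le N^{-\eps(e-1)/2}&&\text{if }n\ge2,\\
N^{1-2e}\,T^{e-1}&=N^{-1}(T/N^2)^{e-1}\le N^{-\eps e/2}&&\text{if }n=1.
\end{align*}
In the first case $e\ge n\ge2$, since each cluster has at least two endpoints. Both bounds are therefore at most $N^{-\eps e/4}$, and (\ref{moment}) follows.

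The function $H_T$ has derivative $O(N^4)$ and is negligible outside $[-1,N+1]$. Apply Markov's inequality with large $k$ on a grid of spacing $N^{-5}$. It shows that whp $\|H_T\|_\infty\le N^{-\eps/20}$ for all $T=2^rN^\delta\le N^{2-\eps/2}$, $r\ge0$.

It remains to include the low frequencies. Whp, $\mathcal D\le N^{-\delta_0/2}$ and $\mathsf F\le\log N$. In that case at most $\log^2N$ pairs are trapped, and $O(N\log N)$ pairs are not generic. The function with transform $\hat\nu(\xi)\chi(\xi/N^\delta)$ is then uniformly within $O(N^{-\delta_0/5})$ of $\theta_1^2p_1$.

Adding the $O(\log N)$ functions $H_T$, we find $T_*\ge N^{2-\eps/2}$ for which the function with transform $\hat\nu(\xi)\chi(\xi/T_*)$ is uniformly within a negative power of $N$ of $\theta_1^2p_1$.

Finally, place the indicator of $I$ between two smooth functions that vary over a length $N^{-2+3\eps/4}$ near its ends. Their transforms beyond $T_*$ are negligible, and their integrals are $(1+O(N^{-\eps/4}))|I|$. This proves (\ref{law}) for the generic pairs, simultaneously in $I$, with a smaller value of $\delta$. The trapped pairs fit within the error, and the pairs with $\bar i=\bar j$ contribute only at integers.
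\end{proof}

\subsection{Poisson statistics}

\begin{proof}[Proof of Theorem~\ref{thmPoisson}]
We first treat the core. Fix finitely many distinct positive irrational centers, and windows of length $O(N^{-2})$ around them. A {\it hit} is a pair of core vertices whose resistance lies in one of the windows.

The resistance of a trapped pair is rational, with denominator bounded in terms of $\mathsf F$. Since $\mathsf F$ is bounded in probability and the centers are irrational, whp no hit is trapped.

Call a pair {\it ordinary} if its carriers are at distance more than $R_0$, and the balls of radius $R_0$ about their ends are trees. By (T2), (T3) and Lemma~\ref{lemgreen}(i), all but $O(N^{3/2})$ pairs are ordinary. By (\ref{cube}) for one block of kind (b), the expected number of generic hits that are not ordinary is $O(N^{-1/2+\delta})$. We may therefore count only ordinary pairs.

Fix $k$. Choose $\eta$ and $\delta$ so small that $k(2\zeta+\delta)\le1/2$ and every cluster has diameter less than $R_0/4$. A list of $k$ distinct ordinary pairs then has no loops in its multigraph. From a component with $n$ clusters, select $u$ pairs as follows:
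\begin{itemize}
\item if the component is a single pair, select it, so that $n-2u=0$;
\item if $n\ge3$, select a spanning tree, so that $n-2u=2-n\le-1$;
\item if $n=2$ and there are several pairs, select two, so that $n-2u=-2$.
\end{itemize}
In the last case the two pairs differ in at least one cluster, and they form a block of kind (c) whenever their endpoints are in the core.

By (\ref{cube}), the expected number of lists of hits with a given multigraph is at most
\begin{equation}\label{overlap}
CN^{k(2\zeta+\delta)}\prod_{\rm components}N^{n-2u}.
\end{equation}
This is $O(N^{-1/2})$ unless the lists are separated. For the separated ordinary lists we use (\ref{LLT}) with $d=2$ and $K=3$. Consequently, for any centers $\rho_l$ and bounded intervals $I_l$, the expected number of lists of distinct ordinary core pairs with $N^2(\Omega_l-\rho_l)\in I_l$ for all $l$ tends to
\[
\prod_{l=1}^k\tfrac12\theta_2^2\,p_2(\rho_l)\,|I_l| .
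\]
These are the factorial moments of independent Poisson processes at the distinct centers. The method of moments proves the assertion for $V_2$. By (\ref{overlap}) with $k=2$, whp no two hits share a vertex.

Now attach the hanging trees. If $\bar i\ne\bar j$, then $\Omega_{ij}=\Omega_{\bar i\bar j}+s$, where $s$ is the sum of the depths of $i$ and $j$. The values near $\rho$ thus come from hits near the centers $\rho-s$, $0\le s\le\lfloor\rho\rfloor$. Each such hit is repeated once for every pair of vertices of total depth $s$ in its two trees.

Reassigning the hanging trees among the core vertices preserves the probability of $G$. Given the core and the collection of trees, the assignment is therefore a uniform permutation. By the result of \cite{DLP} recalled in Appendix~\ref{appgeom}, the empirical law of the trees converges in probability to that of a Poisson$(\mu)$ branching tree. The hits depend only on the core, their number is bounded in probability, and they are disjoint whp. Their trees are hence asymptotically independent with this law. This proves (\ref{compound}). If no two values of $\rho$ differ by an integer, all the centers $\rho-s$ are distinct, which gives the joint statement.
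\end{proof}

\section{Discussion}

We have followed the resistance distance histogram of the giant component, at fixed $c>1$, from its limiting curve down to its individual values. Away from the integers, narrowing the bins to $N^{-2+\eps}$ reveals no structure beyond the smooth density $p_1$. Narrow peaks such as those reported in \cite{ACE}, if they persist as $N\to\infty$, must therefore be features of this density. The independence in Theorem~\ref{thmPoisson} implies, by a second moment computation, that the microscopic statistics can also be observed in one graph by sampling $\rho$ uniformly from a fixed interval.

The shifts in (\ref{compound}) have a macroscopic counterpart. The surviving part of the branching tree begins with a path whose length is $s$ with probability $(1-\mu)\mu^s$. Hence
\[
p_1(\rho)=(1-\mu)^2\sum_{s\ge0}(s+1)\,\mu^s\,p_2(\rho-s),
\]
in agreement with $\E M_{s,t}=(s+1)\mu^s$. This is an exact version of the shifted copies of the main peak discussed in \cite{ACE}.

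Several questions remain. Our exponents are small and depend on $c$, so the estimates give no numerical guarantees at the sizes used in simulations, and they do not cover $c\to1$. We have not determined the microscopic limit at rational points, where pairs trapped around short cycles can contribute. Finally, the resolution in Theorem~\ref{thmLLT} cannot be increased indefinitely, since whp all denominators are at most $e^{O(N)}$. It would be interesting to know where, between polynomial and exponential resolution, this arithmetic first becomes visible.

\appendix

\section{Geometry of the kernel}\label{appgeom}

We use two published results. First, whp the random walk on the giant component has mixing time, and hence relaxation time, $O(\log^2N)$ \cite{FR,BKW}. In particular, the nonzero eigenvalues of its Laplacian are at least $1/(C\log^2N)$.

Second, by Theorem~1 of \cite{DLP}, any graph property that holds whp in the following model holds whp for the giant component.
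\begin{itemize}
\item Sample a Gaussian variable of mean $c-\mu$ and variance $1/N$. Take $N$ independent Poisson variables $D_x$ with this parameter, conditioned so that those which are at least 3 have an even sum.
\item Use the values $D_x\ge3$ as degrees, and form the kernel by a uniform pairing of half-edges.
\item Replace its edges by paths of independent lengths, with $\PP(\ell_e=s)=(1-\mu)\mu^{s-1}$.
\item Attach an independent Poisson$(\mu)$ branching tree to every vertex.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lemgeom}]
The energy of a function on the kernel equals that of its harmonic extension to the giant component. The spectral gap of $L$ is therefore at least that of the component. The switches change the conductances by bounded factors, so the bound on $\Gamma$ in (T1) follows.

For the other assertions, we work in the model above. Whp the maximum degree is at most $\log N$, and the number of vertices of each degree $d\ge3$ is within $N^{2/3}$ of $N$ times its Poisson$(c-\mu)$ probability. Also, $\sum_xA^{D_x}=O(N)$ whp for any fixed $A$. Condition on such degrees. The kernel then has order $N$ vertices.

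A subtree with $s\le\sqrt N$ vertices is specified by listing its vertices in depth-first order, together with the half-edge by which each is entered and the set of half-edges by which it is left. This gives at most $D_x2^{D_x}$ choices at $x$. The subtree is present with probability at most $(C/N)^{s-1}$.

The numbers of vertices carried by different vertices and edges are independent and have exponential tails. For a small constant $t>0$, given the kernel, we thus have $\E\exp(t\sum_{x\in S}\omega(x))\le\prod_{x\in S}A^{D_x}$ for some constant $A$. Each additional edge inside $S$ costs a factor $C(\sum_{x\in S}D_x)^2/N$, whose numerator can be absorbed by increasing $A$. Summing over the vertices, we find for $j=0,1,2$ that
\begin{equation}\label{count}
\E\sum_S\exp\Big(t\sum_{x\in S}\omega(x)\Big)\le C^sN^{1-j},
\end{equation}
where $S$ ranges over connected subgraphs with $s$ vertices and $s-1+j$ edges.

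With $j=0$, Markov's inequality proves (T2), with failure probability $O(1/N)$ if $C_0$ is large. A ball of radius $R_0$ with at least $j$ independent cycles contains such a subgraph through its center, with $s\le2jR_0+1$. So the cases $j=1,2$ prove (T3) for small $r_0$. The case $j=1$ with bounded $s$ gives $\E\mathsf F=O(1)$. Thus $\mathsf F$ is whp below any sequence tending to infinity, a statement that transfers to $G$.

Finally, a tree in (T4) has at least $\log^2N$ edges. Each independently carries exactly two vertices with a fixed positive probability. A union bound over the $O(N)$ directed edges proves (T4).
\end{proof}

\section{Decay of the Green function}\label{appgreen}

\begin{proof}[Proof of Lemma~\ref{lemgreen}]
There is a path with $O(\log N)$ steps from $x$ to the complement of $D$, and its resistance is $O(\log N)$ by (T2). This bounds $g_D(x,x)$ from above, while $1/\deg x$ bounds it from below.

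By (T2) and the inequality of arithmetic and geometric means, the product of the weights along a path with at most $\eps\log N$ steps is at most $N^{\eps\log(C/\eps)+o(1)}$. The same quantity bounds the number of paths with a given start and length, because the products of their inverse degrees, omitting the last vertex, sum to at most 1. Moreover, the walk takes a prescribed step from $w$ with probability at least $\omega(w)^{-2}$. These facts prove (i) and the lower bounds in (ii).

For the upper bound in (ii), put $g=g_D(\cdot,x)$ and let $y\in D$. By the maximum principle, there is a simple path from $y$ to $x$ along which each vertex $w$ is followed by a neighbor $w'$ where $g$ is largest. (Where all neighbors have the same value, follow a shortest route to a vertex at which they do not.)

The skeleton of this path has at most two leaves. So all but two vertices $w$ of the path have an edge outside the skeleton. That edge either leaves $D$ or enters a tree attached to the rest of $D$ only at $w$. Let $\varrho_w$ be the resistance from $w$ to the complement of $D$ through this edge. Conservation of current at $w\ne x$ gives
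\begin{equation}\label{growth}
g(w)/\varrho_w\le(\deg w)\,\big(g(w')-g(w)\big).
\end{equation}

Sending a unit flow that splits in half at each step, until it leaves $D$, shows that $\varrho_w\le\sum_{n\ge0}2^{-n}\ell_{w,n}$. Here $\ell_{w,n}$ is the greatest length of an edge used in generation $n$, and there are $O(\log N)$ generations.

Consider the first $s=\eps\log N$ vertices of the path. For fixed $n$, the upper ends of these longest edges are distinct and lie in a connected set of at most $(n+1)s$ vertices. By (T2), both $\sum_w\varrho_w$ and $\sum_w\deg w$ are therefore $O(\log N)$. At least $s/2$ of the vertices have $\varrho_w,\deg w\le C/\eps$, and (\ref{growth}) yields
\[
g(y)/g(x)\le(1+\eps^2/C^2)^{-s/2}.
\]
This completes (ii).

For (iii), let $h$ be the exit distribution from $D$ of the walk started at $x$. Then $Lg=\delta_x-h$, and so
\[
\Gamma\delta_x=g-\bar g+\Gamma h,
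\]
where $\bar g=O(N^{-1/2}\log N)$ is the mean of $g$ over the kernel. Each value of $h$ is at most the sum of $g$ over the neighboring vertices in $D$, counted with edge multiplicity. By (i) and (ii), $\max h$ is thus bounded by a negative power of $N$; this step does not use (T1). Finally, $\|\Gamma h\|_\infty\le\|\Gamma\|\,\|h\|_2\le\|\Gamma\|\sqrt{\max h}$. This proves (iii) after decreasing $\beta_\eps$.
\end{proof}

\section{The tree approximation at low frequencies}\label{appcoarse}

\begin{proof}[Proof of Lemma~\ref{lemcoarse}]
We work in the model of Appendix~\ref{appgeom}, conditioned on the degrees as there. Fix a small $\eps$ with $\alpha_{2\eps}\le1/10$, and let $s=\eps\log N$. The exponent $b>0$ may decrease from line to line.

If $x$ is an end of the carrier of $i$, put $r_i^x=\kappa_i+\pi_i^Tg_{B(x,s)}\pi_i$. This is the resistance from $i$ to the kernel vertices outside $B(x,s)$. Let $U_x$ be the sum of $\exp(\ii\xi r_i^x)$ over the vertices of $V_d$ carried by $x$, plus half the corresponding sum for each half-edge at $x$.

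On the event (T1)--(T3), all but $N^{3/2}$ pairs have carriers at distance more than $s$. On this event, (\ref{Om}) and Lemma~\ref{lemgreen}(iii) therefore give
\begin{equation}\label{square}
\hat\nu_d(\xi)=\Big(\frac1N\sum_xU_x\Big)^2+O\big((1+|\xi|)N^{-b}\big).
\end{equation}

The variable $U_x$ depends only on the ball of radius $s+1$ with its lengths and hanging trees. It is bounded by $\omega(x)$, which has bounded moments of all orders for a uniformly chosen $x$. Explore these balls around two independent uniform kernel vertices. Except with probability $O(1/N)$, this involves $O(N^{1/10})$ half-edges. At each step, the probability of meeting an explored vertex is $O(N^{-9/10})$. The law of each new degree is within $N^{-1/3+o(1)}$ of its limit in total variation.

The two balls can thus be coupled, with failure probability $O(N^{-b})$, to balls in two independent infinite trees. In these trees the root degree is Poisson$(c-\mu)$ conditioned to be at least 3, the other degrees have the size-biased law, and the lengths and hanging trees are as in the model. It follows that $N^{-1}\sum_xU_x$ has variance $O(N^{-b})$, and that its mean can be computed on the tree with error $O(N^{-b})$.

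On the tree, let $h$ be the exit distribution of the current that defines $r_i^x$. Let $\mathsf R_y$ be the resistance to infinity in the subtree below an exit point $y$. Continuing the current through these subtrees shows, by Thomson's principle, that the resistance from $i$ to infinity lies between
\[
r_i^x\qquad\text{and}\qquad r_i^x+\sum_yh(y)^2\,\mathsf R_y .
\]
The $\mathsf R_y$ are independent of the part of the tree above the exit points. They have finite mean, as the flow that splits in half at every step shows. By the coupling and Appendix~\ref{appgreen}, $\max h\le N^{-b}$ except with probability $O(N^{-b})$. Replacing $r_i^x$ by the resistance to infinity therefore changes the mean by $O(|\xi|N^{-b})$.

After this replacement, the mean is $\varphi_d(\xi)$. Indeed, $U_x$ summed over $x$ counts every vertex of $V_d$ once. The tree seen from such a vertex is the local limit of the giant component rooted in $V_d$, namely the Poisson$(c)$ tree conditioned on $E_d$, and the density of these vertices is $\theta_d$.

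Inserting this into (\ref{square}) and integrating over $\xi$, we find that the expectation of $\mathcal D$ on the event (T1)--(T3) is $O(N^{-b})$. This event is invariant under switching. The lengths of the switches are conditionally independent and fair in the present model as well, since each of the two unlabeled shapes of a switch has probability $(1-\mu)\mu^2e^{-2\mu}$. By Markov's inequality, for a small $\delta_0>0$, whp either one of (T1)--(T3) fails or $\E_*\mathcal D\le N^{-\delta_0}$. This is a graph property, so it transfers to $G$, and Lemma~\ref{lemgeom} completes the proof.
\end{proof}

\end{document}
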